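# A Short Proof of Universal Simulation of Stable Systems by Recurrent Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanson and Raginsky showed that a continuous-time recurrent neural net can track an incrementally stable control system for all time, to any prescribed accuracy. Their proof combines a perturbation formula for nonlinear flows, a bound on the derivative of the flow, a smooth cutoff, and several changes of coordinates. We give a proof that needs none of these. The net is written down explicitly, and its error is bounded by one application of Grönwall's inequality on an interval of bounded length. The argument yields the full theorem, including the linearity of the encoding and decoding maps, and shows that the integrability hypothesis on the stability estimate can be dropped.

**Keywords:** Recurrent neural nets, incremental stability, infinite time horizon, universal approximation, Grönwall's inequality.

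## 1. Introduction

This paper concerns the approximation of a controlled differential equation by a recurrent neural net driven by the same input. Feedforward nets approximate any continuous vector field on a compact set, and feeding back their output produces a dynamical model. The question is whether the small error in the vector field accumulates when the model runs indefinitely.

On a bounded time interval, Grönwall's inequality settles the matter (Sontag, 1992; Funahashi and Nakamura, 1993). Hanson and Raginsky (2020, Theorem 4) obtained a guarantee for all time, for uniformly asymptotically incrementally stable systems whose stability estimate satisfies an integrability condition. Their proof rests on four lemmas: an integrable bound on the derivative of the flow, an inequality of Alekseev–Gröbner type quoted from van Handel (2007), a cutoff construction proved in the full version of their paper, and a three-stage reduction to recurrent-net form that follows Sontag (1992).

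We know of no other proof of that theorem. Related results for random discrete-time systems (Bishop, 2022) and for neural oscillators (Huang et al., 2025) use versions of the same perturbation formula. Álvarez-López et al. (2026) prove a different universality statement, for fading-memory filters on compact sets of input histories, with Lipschitz activations and affine readouts.

Here we show that the finite-time estimate already suffices. Suppose the simulation error first reaches a level $r$ at time $t$, and restart the true system from the simulated state at time $t-T$. If $T$ is large, stability brings the restarted trajectory closer than $r/2$ to the true one by time $t$. If the net is accurate enough, Grönwall's inequality keeps it within $r/2$ of the simulated one. So the level $r$ is never reached. This argument does not differentiate the flow and needs no decay rate. It also keeps the simulated state in the region where the net is accurate, so no cutoff is required. Apart from basic facts about differential equations, its only outside ingredient is the approximation theorem for feedforward nets, which the original proof also uses.

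Restarting an exact solution on windows of fixed length is a classical device. It underlies the Eckhaus–Sanchez-Palencia theorem in averaging (Sanders et al., 2007, Chapter 5) and is closely related to Malkin's theorem on total stability (see Hahn, 1967). Schuh and Souttar (2024) give a general framework for passing from finite-time to time-uniform estimates. Realizing a leaky system as a linear image of a net, with a state variable carrying the bias, is an idea we take from Sontag (1992) and Hanson and Raginsky (2020). Our contribution is to combine these ideas into a short proof, together with a two-neuron circuit that generates the bias from a zero initial state.

## 2. Controlled systems and incremental stability

We adopt the setting of Hanson and Raginsky (2020). The system to be simulated is

$$
\dot x=f(x,u),\qquad y=Hx, \tag{1}
$$

with $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ of class $C^1$ and $H\in\mathbb R^{p\times n}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal S^r$ for the closed $r$-neighborhood of a set $\mathcal S\subset\mathbb R^n$. The input set $\mathcal U$ consists of the measurable functions from $\mathbb R_+$ to the ball $\mathcal B:=\{v\in\mathbb R^m:|v|\le R\}$.

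Let $\varphi^u_{s,t}(\xi)$ be the value at time $t$ of the solution of (1) with input $u$ and $x(s)=\xi$. A set $\mathcal X$ is *positively invariant* if $\varphi^u_{s,t}(\xi)$ is defined and lies in $\mathcal X$ whenever $\xi\in\mathcal X$, $u\in\mathcal U$, and $0\le s\le t$.

**Definition 1** *System (1) is* uniformly asymptotically incrementally stable *on a positively invariant set $\mathcal X$ if some function $\beta$ of class $\mathcal{KL}$ satisfies*

$$
|\varphi^u_{s,t}(\xi)-\varphi^u_{s,t}(\xi')|\le\beta(|\xi-\xi'|,t-s)\qquad(\xi,\xi'\in\mathcal X,\ u\in\mathcal U,\ 0\le s\le t). \tag{2}
$$

Class $\mathcal{KL}$ means that $\beta:\mathbb R_+\times\mathbb R_+\to\mathbb R_+$ is continuous in each variable, that $\beta(h,t)$ increases in $h$ from $\beta(0,t)=0$, and that $\beta(h,t)$ decreases to $0$ as $t\to\infty$.

## 3. Simulation by recurrent nets

Fix a continuous, strictly increasing function $\sigma:\mathbb R\to(0,1)$ with limits $0$ at $-\infty$ and $1$ at $+\infty$, and let $\sigma_k$ denote its coordinatewise action on $\mathbb R^k$. A *recurrent net* with $\tilde n$ neurons is a system

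$$
\dot{\tilde x}=-\frac1\tau\tilde x+\sigma_{\tilde n}(\tilde A\tilde x+\tilde Bu),\qquad \tilde y=\tilde H\tilde x, \tag{3}
$$

where $\tau>0$ and $\tilde A,\tilde B,\tilde H$ are constant matrices. Note that (3) has no bias terms. Its solutions exist by Carathéodory's theorem and extend to $\mathbb R_+$ because $\sigma$ is bounded. They need not be unique, since $\sigma$ is only continuous, and all our statements apply to every solution.

Following Sontag (1992), we say that (3) *simulates* (1) *on $\mathcal K\subset\mathbb R^n$ and $\mathcal U$ up to accuracy $\varepsilon$ for all $t\ge0$* if there are continuous maps $\gamma:\mathbb R^n\to\mathbb R^{\tilde n}$ and $\alpha:\mathbb R^{\tilde n}\to\mathbb R^n$ with the following property. For each $\xi\in\mathcal K$ and $u\in\mathcal U$, the solutions with $x(0)=\xi$ and $\tilde x(0)=\gamma(\xi)$ satisfy

$$
|x(t)-\alpha(\tilde x(t))|<\varepsilon\quad\text{and}\quad|y(t)-\tilde y(t)|<\varepsilon\qquad\text{for all }t\ge0.
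$$

## 4. Simulating incrementally stable systems for all time

Let $\mathcal X\subseteq\mathbb R^n$ be open and positively invariant for (1), and let $\mathcal K\subset\mathcal X$ be compact.

**Assumption 2** *For each $\xi\in\mathcal K$, some compact set $\mathcal X_\xi\subset\mathcal X$ contains $\varphi^u_{s,t}(\xi)$ for all $u\in\mathcal U$ and $0\le s\le t$.*

**Assumption 3** *The stability estimate (2) holds on $\mathcal X$ for some $\beta$ of class $\mathcal{KL}$.*

**Theorem 4** *Under Assumptions 2 and 3, for every $\varepsilon>0$ there is a recurrent net (3) that simulates (1) on $\mathcal K$ and $\mathcal U$ up to accuracy $\varepsilon$ for all $t\ge0$, with linear maps $\alpha$ and $\gamma$.*

Theorem 4 of Hanson and Raginsky (2020) is this statement with the additional hypothesis that

$$
\lambda(t):=\lim_{h\downarrow0}\frac{\beta(h,t)}{h}\ \text{ exists for all }t\ge0,\qquad b:=\int_0^\infty\lambda(t)\,\mathrm dt<\infty. \tag{4}
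$$

Dropping (4) admits new systems. For instance, $\dot x=-x^3+u$ satisfies our assumptions on $\mathcal X=\mathbb R$ with $\beta(h,t)=h(1+h^2t/2)^{-1/2}$. For $u=0$ it has the solutions $0$ and $h(1+2h^2t)^{-1/2}$. Hence every valid $\beta$ has $\liminf_{h\downarrow0}\beta(h,t)/h\ge1$ for all $t$, and (4) fails.

### 4.1. Two lemmas

The first lemma removes the dependence on $\xi$ from Assumption 2.

**Lemma 5** *Under Assumptions 2 and 3, a single compact set $\mathcal S\subset\mathcal X$ contains every trajectory of (1) that starts in $\mathcal K$.*

**Proof** Given $\xi\in\mathcal K$, choose $\rho>0$ with $(\mathcal X_\xi)^\rho\subset\mathcal X$. By (2), this compact set contains all trajectories from the points $\xi'\in\mathcal K$ with $\beta(|\xi-\xi'|,0)<\rho$. These points form a neighborhood of $\xi$ in $\mathcal K$. Cover $\mathcal K$ by finitely many such neighborhoods, and let $\mathcal S$ be the union of the corresponding compact sets. ■

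The second lemma constructs the net and makes no use of stability. It relies on the feedforward approximation theorem (Cybenko, 1989; Funahashi, 1989), applied to each coordinate: *on any compact subset of $\mathbb R^k$, every continuous map $\mathbb R^k\to\mathbb R^n$ is a uniform limit of maps $z\mapsto W\sigma_\ell(Vz+\mu)$, where $\ell\in\mathbb N$, $W\in\mathbb R^{n\times\ell}$, $V\in\mathbb R^{\ell\times k}$, and $\mu\in\mathbb R^\ell$.*

**Lemma 6** *Let $\mathcal D\subset\mathbb R^n$ be compact and let $\eta>0$. There are a recurrent net with $\tau=1$ and linear maps $\alpha,\gamma$ such that, for all $\xi\in\mathbb R^n$ and $u\in\mathcal U$, the curve $\hat x:=\alpha(\tilde x)$ obtained from $\tilde x(0)=\gamma(\xi)$ satisfies $\hat x(0)=\xi$ and*

$$
\int_s^t|\dot{\hat x}(\theta)-f(\hat x(\theta),u(\theta))|\,\mathrm d\theta\le\eta\,(t-s+1)\qquad\text{whenever }\hat x([s,t])\subset\mathcal D. \tag{5}
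$$

**Proof** *Step 1 - The weights:* Approximating $(x,v)\mapsto x+f(x,v)$ by a feedforward net, choose $\ell,W,A,B,\mu$ so that

$$
d(x,v,w):=-x+W\sigma_\ell(Ax+Bv+w\mu)-f(x,v)
$$

satisfies $|d(x,v,1)|<\eta$ on $\mathcal D\times\mathcal B$. The subset of $\mathcal D\times\mathcal B\times[0,1]$ where $|d|\ge\eta$ is compact and contains no point with $w=1$. On that subset, $|d|/(\sigma(1)-\sigma(w))$ is continuous and hence bounded. So there is an $M\ge0$ with

$$
|d(x,v,w)|\le\eta\,\bigl[1+M(\sigma(1)-\sigma(w))\bigr]\qquad\text{on }\mathcal D\times\mathcal B\times[0,1]. \tag{6}
$$

*Step 2 - The net:* Write $\tilde x=(z_1,z_2,z_3,z_4)\in\mathbb R^\ell\times\mathbb R^n\times\mathbb R\times\mathbb R$, let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, and define the linear maps

$$
\gamma(\xi):=(0,\xi,0,0),\qquad \hat x=\alpha(\tilde x):=Wz_1+z_2-z_3\mathbf 1,\qquad w:=\frac{1+M\sigma(1)}{\sigma(0)}\,z_3-Mz_4.
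$$

Consider the system

$$
\begin{aligned}
\dot z_1&=-z_1+\sigma_\ell(A\hat x+Bu+w\mu), &\qquad \dot z_2&=-z_2+\sigma_n(0),\\
\dot z_3&=-z_3+\sigma(0), & \dot z_4&=-z_4+\sigma(w).
\end{aligned}
$$

Every argument of $\sigma$ is linear in $(\tilde x,u)$, so this is a recurrent net with $\tau=1$ and $\tilde n=\ell+n+2$. Along any solution starting at $\gamma(\xi)$,

$$
\begin{aligned}
\dot{\hat x}&=f(\hat x,u)+d(\hat x,u,w), &\qquad \hat x(0)&=\xi,\\
\dot w&=1-w+M(\sigma(1)-\sigma(w)), & w(0)&=0.
\end{aligned}
$$

Since $\dot w>0$ when $w<1$ and $\dot w<0$ when $w>1$, the variable $w$ stays in $[0,1]$. In particular, $M(\sigma(1)-\sigma(w))\le\dot w$. While $\hat x\in\mathcal D$, inequality (6) therefore gives $|\dot{\hat x}-f(\hat x,u)|\le\eta(1+\dot w)$ almost everywhere. Integrating and using $w(t)-w(s)\le1$ yields (5). ■

**Remark 7** The gain $M$ is needed only to make $\gamma$ linear. Hanson and Raginsky (2020, Lemma 8) supply the bias by starting one neuron at a nonzero equilibrium, which as written gives an affine $\gamma$. Here the bias factor $w$ starts at $0$ and rises toward $1$ so quickly that its entire transient costs at most $\eta$ in (5).

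### 4.2. Proof of Theorem 4

Let $\mathcal S$ be the set from Lemma 5. Choose, in this order:

- $r>0$ with $\mathcal S^r\subset\mathcal X$ and $(1+\|H\|)\,r\le\varepsilon$;
- $T>0$ with $\beta(r,T)<r/2$;
- a common Lipschitz constant $L$ for the maps $f(\cdot,v)$, $v\in\mathcal B$, on a closed ball containing $\mathcal S^{r+\beta(r,0)}$.

Take the net and the linear maps $\alpha,\gamma$ given by Lemma 6 for

$$
\mathcal D:=\mathcal S^r,\qquad\eta:=\frac{r}{2(T+1)e^{LT}}, \tag{7}
$$

and put $\tilde H:=H\alpha$. Fix $\xi\in\mathcal K$ and $u\in\mathcal U$, let $x(t):=\varphi^u_{0,t}(\xi)$, and let $\hat x$ be as in Lemma 6. Since $y-\tilde y=H(x-\hat x)$, it suffices to prove that $|\hat x(t)-x(t)|<r$ for all $t\ge0$.

Suppose this fails. As $\hat x(0)=x(0)$, there is a first time $t>0$ at which $|\hat x(t)-x(t)|=r$. On $[0,t]$ we have $|\hat x-x|\le r$, and therefore $\hat x\in\mathcal S^r\subset\mathcal X$. Set $s:=\max(t-T,0)$ and restart the true system from $\hat x(s)$:

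$$
\bar x(\theta):=\varphi^u_{s,\theta}(\hat x(s)),\qquad s\le\theta\le t.
$$

If $s=0$, then $\bar x=x$. Otherwise $t-s=T$, and (2) gives $|\bar x(t)-x(t)|\le\beta(r,T)$. In both cases,

$$
|\bar x(t)-x(t)|<r/2. \tag{8}
$$

Inequality (2) also gives $|\bar x-x|\le\beta(r,0)$ on $[s,t]$, so on this interval both $\bar x$ and $\hat x$ lie in the ball used to define $L$. Since $\bar x(s)=\hat x(s)$ and $t-s\le T$, it follows from (5) that

$$
|\hat x(\theta)-\bar x(\theta)|\le\eta(T+1)+L\int_s^\theta|\hat x(\theta')-\bar x(\theta')|\,\mathrm d\theta',\qquad s\le\theta\le t.
$$

By Grönwall's inequality, $|\hat x(t)-\bar x(t)|\le\eta(T+1)e^{LT}=r/2$. Together with (8), this gives $|\hat x(t)-x(t)|<r$, contradicting the choice of $t$. ■

## 5. Network size for Barron-class systems

Hanson and Raginsky (2020, Proposition 11) also show that $O(\varepsilon^{-2})$ neurons suffice when (4) holds and $f$ is sufficiently regular. The proof above recovers this rate.

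A continuous function $g:\mathbb R^k\to\mathbb R$ is in the *Barron class* if its Fourier transform $\mathcal Fg$ satisfies $\int|\omega|\,|\mathcal Fg(\omega)|\,\mathrm d\omega<\infty$. On any fixed compact set, such a function can be approximated uniformly to within $O(N^{-1/2})$ by a linear combination of $N$ units $z\mapsto\sigma(a\cdot z+c)$ (Barron, 1993; Yukich et al., 1995).

**Proposition 8** *Suppose that Assumptions 2 and 3 and condition (4) hold, and that every coordinate of $f$ is in the Barron class. Then the net in Theorem 4 can be chosen with $\tilde n=O(\varepsilon^{-2})$ as $\varepsilon\to0$.*

**Proof** Since $\lambda$ is integrable, $\lambda(T)<1/2$ for some $T>0$. Hence there is an $r_0>0$ with $\mathcal S^{r_0}\subset\mathcal X$ and $\beta(r,T)<r/2$ for all $0<r\le r_0$. For small $\varepsilon$, we may therefore run Section 4.2 with $r=\varepsilon/(1+\|H\|)$, this fixed $T$, and the constant $L$ belonging to $r_0$. By (7), $\eta$ is then a fixed multiple of $\varepsilon$.

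On $\mathcal S^{r_0}\times\mathcal B$, the map $(x,v)\mapsto x$ agrees with a smooth, compactly supported map. So each coordinate of $x+f(x,v)$ agrees there with a Barron-class function. Step 1 of Lemma 6 can thus be carried out with $\ell=O(\eta^{-2})$, and $\tilde n=\ell+n+2$. ■

**Remark 9** The factor $2(T+1)e^{LT}$ in (7) takes the place of the constant $b$ in the original analysis and can be much larger. Proposition 8 matches the earlier bound in its dependence on $\varepsilon$, but not in its constant.
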